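\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PALS}{\textsc{PALS}}
\newcommand{\LDS}{\textsc{LDS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}

\title{Learning Utilities in Congested Networks:\\ Queueing Delay Is Almost Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network utility maximization decides how much traffic each user sends through a
shared queueing network. When the users' concave utilities are unknown and a job
reveals its utility only upon delivery, the controller learns from feedback that
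its own decisions delay. Fu and Modiano (2021) proved $\tilde O(T^{3/4})$ regret
for this problem, with exact feedback and a stationary multi-hop network. They
asked whether queueing delay rules out the $\tilde O(\sqrt T)$ regret that is
attainable with immediate feedback.

We show that it does not. Our policy has regret $O(\sqrt{T\ln T})$ in their setting
and $O(\sqrt T\ln T)$ when the feedback is noisy. The same policy handles
adversarial network states. With noise level $\sigma$, its regret against every
fluid plan that uses at most $S$ job sizes per user is
\[
\tilde O\Big(\sqrt T+\min\big\{\sigma\sqrt{ST},\ \sigma^{4/5}T^{3/5}\big\}\Big).
\]
We prove a matching lower bound that holds even with immediate feedback. The
policy does not control how long a job waits. It bounds the total size of the jobs
whose feedback is missing, and we give a concave bandit algorithm for which this
quantity enters the regret additively.
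\end{abstract}

\section{Introduction}\label{sec:intro}
Video platforms, databases and computing clusters all choose how much work to
devote to each request. A larger job is worth more to its user but takes capacity
away from others. \emph{Network utility maximization} \cite{KMT98} is the standard
model of this trade-off, and it has a classical solution: treat queue lengths as
prices, and let each user buy the amount that maximizes utility minus cost
\cite{Sto05,NML08}.

This solution requires knowing the utilities. Often the value of a job is observed
only once the job has been delivered. Fu and Modiano \cite{FM21a} formalized this
as the \emph{Learning-NUM} problem. Its difficulty is that queues play two roles.
They must be long to serve as accurate prices, but long queues hold back the
observations from which the utilities are learned.

With immediate and exact feedback, the gradient method of \cite{FM21a} has
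$\tilde O(\sqrt T)$ regret over $T$ periods. To handle queueing delay, they run
parallel copies of it and obtain $\tilde O(T^{3/4})$. In the remark after their
Theorem~2, they leave the following question open:
\begin{center}
\emph{Does queueing delay make learning the utilities fundamentally harder,\\
or can the $T^{3/4}$ regret be improved?}
\end{center}

\subsection{Results and methodological contributions}
We answer this question and determine the minimax regret, up to logarithmic
factors, in a model that also allows noise and non-stationarity. In the setting of
\cite{FM21a}, our policy has regret $O(\sqrt{T\ln T})$. Noise of level $\sigma$
adds $O(\sigma\sqrt T\ln T)$ (Corollary~\ref{cor:main}). When an adversary controls
the network states, the best job sizes change over time. Against fluid plans with
at most $S$ sizes per user, the cost of noise is
$\tilde O(\min\{\sigma\sqrt{ST},\sigma^{4/5}T^{3/5}\})$
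(Theorem~\ref{thm:main}), and the policy need not know $S$. These rates are
unavoidable even with immediate feedback (Theorem~\ref{thm:lower}).

\paragraph{Bounding missing labels instead of delays.}
Our starting point is an idea of Lykouris and Weng \cite{LW24}, who study an AI that
defers jobs to a queue of human reviewers. They admit a job only if its value
exceeds a scaled queue length, which bounds the queue on every sample path. Each
missing label belongs to a waiting job, so few labels are missing at any time, and
the delay adds only one term to the regret.

We carry this idea to multi-hop networks (Section~\ref{sec:network}). Here labels
return out of order, and some never return. Moreover, a short queue can hold many
small jobs, so even the \emph{number} of missing labels cannot be bounded by the
queue length. What our policy does guarantee is that their \emph{total size} is at
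most a quantity $H\approx\sqrt T$.

\paragraph{Label-driven sizing on a shared grid.}
Each user then faces a concave bandit with a known linear cost that changes in
every period. Since $H\approx\sqrt T$, delay must cost $\tilde O(H)$. The
$\sqrt{HT}$ cost of running parallel copies is too large. The analysis of
\cite{LW24} pays for the backlog once per job type or feature dimension. This does
not suffice either, as concave functions form an infinite-dimensional class.

Our algorithm (Section~\ref{sec:learning}) keeps one table of labels on a dyadic
grid, shared by all prices. In each period it finds the coarsest part of the grid
that is still undecided at the current price, and requests the least certain label
there. The key step is a counting lemma (Lemma~\ref{lem:count}). Over all prices
together, only $O(\eps^{-1/2})$ sizes can ever be played at a loss of about $\eps$,
and only $O(\ln T)$ of them can be played while a given comparator does better.
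Their reciprocals sum to $O(1/\eps)$, which is what turns a bound on the total
size of missing labels into an additive cost of $O(H\ln T)$.

\subsection{Related work}\label{sec:related}
\paragraph{Unknown utilities in queueing networks.}
To our knowledge, the $\tilde O(T^{3/4})$ bound of \cite{FM21a} is the best known
for concave utilities observed after multi-hop queueing. The closest $\sqrt T$
result is \cite{FM21b}, which obtains $\tilde O(\sqrt T)$ with noisy observations in
a stationary bipartite system of schedulers and servers. Dai and Huang \cite{DH24}
allow adversarial multi-hop networks and changing utilities. In their model the
utility is observed immediately and the comparator must vary slowly. Wijewardena,
Neely and Krishnamachari \cite{WNK26} learn Markovian service rates with a known
utility. Hsu et al.\ \cite{HXLB22} learn the mean payoffs of client--server pairs.

\paragraph{Control with known utilities.}
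Our network layer is built from known parts. It uses backpressure \cite{TE92} with
queue lengths as prices \cite{Sto05,NML08}. Offsetting the weights to obtain
deterministic queue bounds and to prevent underflow follows Neely \cite{Nee10} and
Huang and Neely \cite{HN11}. Our non-stationary benchmark is in the style of
\cite{BKR01,Nee10,LM18}. We use these tools to bound the total size of the missing
labels.

\paragraph{Convex bandits and delayed feedback.}
Discarding one side of an interval by concavity, and certifying near-optimality
from three nearly equal values, are ideas of Agarwal et al.\ \cite{AFHKR13}, whose
objective is fixed. Bubeck et al.\ \cite{BDKP15} obtain $\tilde O(\sqrt T)$ static
regret for adversarial convex losses in one dimension with immediate feedback.
Treating the price as the context of a Lipschitz bandit \cite{Sli14} gives only
$\tilde O(T^{3/4})$. Additive delay costs for finitely many stochastic arms are due
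to \cite{JGS13}. The exponent in our $\eps^{-1/2}$ count is the one familiar from
piecewise linear approximation of convex functions \cite{Dud74}.

\section{Model}\label{sec:model}
The network is a directed graph with $n$ nodes, each incident to at most $D$ links.
There are $K$ users and $T\ge3$ periods. User $k$ has a source $s_k$, a destination
$d_k\ne s_k$, and an unknown utility $f_k:[0,1]\to\mathbb R$ that is concave,
nondecreasing and $1$-Lipschitz.

Each state $\omega$ in a finite set has a known compact set $\Lambda(\omega)$ of rate
vectors $\mu=(\mu_e^k)$, indexed by links and users. Entries lie in $[0,A]$, and
$\Lambda(\omega)$ is closed under setting an entry to zero. The state $\omega(t)$ of
period $t$ is drawn from an unknown distribution $P_t$, which an adversary may
choose after seeing all earlier periods. The network is \emph{stationary} if
$P_t\equiv P$. After the policy observes $\omega(t)$, the period has three steps.
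\begin{itemize}
\item \emph{Sizing.} The policy picks a job size $r_k(t)\in[0,1]$ for each user.
The job joins the end of user $k$'s line at $s_k$.
\item \emph{Scheduling.} The policy picks $\mu(t)\in\Lambda(\omega(t))$. Link
$e=(i,j)$ transmits up to $\mu_e^k(t)$ units for user $k$. It first resumes its
unfinished job of that user, if any. It then takes jobs one at a time from the head
of that user's line at $i$, until its allowance is used or the line is empty. Links
leaving the same node take turns in a fixed order. A job that has fully crossed
the link joins the line at $j$ at the end of the period, or is \emph{delivered} if
$j=d_k$.
\item \emph{Feedback.} A delivered job of size $r$ returns the \emph{label}
$f_k(r)+\xi$. Conditionally on everything before it, the noise satisfies
$\E[e^{\lambda\xi}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where $\sigma\ge0$
is known. A job of size zero is delivered at once.
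\end{itemize}
Let $Q_i^k(t)$ be the amount of user $k$'s traffic at node $i$ at the start of
period $t$. A partly transmitted job is divided between the two ends of its link
according to its progress. The network starts empty, and $Q_{d_k}^k\equiv0$.

\subsection{Objective}
Let $\tilde r_k(t)=r_k(t)$ if this job is delivered by the end of period $T$, and
$\tilde r_k(t)=0$ otherwise. The utility of a policy $\pi$ is
$U^\pi=\sum_{t\le T}\sum_k f_k(\tilde r_k(t))$.

\begin{remark}
Up to the units of size and utility, the problem of \cite{FM21a} is the stationary
case with $\sigma=0$. Counting an undelivered job as an empty one is the convention
in the proof of their Theorem~1. They require links to be first-in-first-out but do
not specify how a node divides its traffic among its links. The rule above does so
without splitting a job across routes. We do not need their assumption that the
capacity region has nonempty interior.
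\end{remark}

\subsection{Benchmark}
For sizes $r$, rates $\mu$ and a node $i\ne d_k$, the net inflow of user $k$ is
\[
I_i^k(r,\mu)=r_k\mathbf 1\{i=s_k\}+\sum_{e\text{ into }i}\mu_e^k-\sum_{e\text{ out of }i}\mu_e^k .
\]
The mean rates available in period $t$ form the set
$\bar\Lambda_t=\sum_\omega P_t(\omega)\,\mathrm{conv}\,\Lambda(\omega)$. An
\emph{$(S,b)$-plan} is a sequence of sizes $u(t)\in[0,1]^K$ and rates
$\nu(t)\in\bar\Lambda_t$ such that each $u_k(\cdot)$ takes at most $S$ distinct
values and
\begin{equation}\label{eq:plan}
\sum_{t=t_1}^{t_2}I_i^k(u(t),\nu(t))\le b
\qquad\text{for all }k,\ i\neq d_k,\ 1\le t_1\le t_2\le T .
\end{equation}
A plan may switch among its sizes arbitrarily often, and $S=T$ is no restriction.
The case $b=0$ is the usual fluid benchmark, in which no traffic accumulates. A
positive $b$ lets the plan buffer traffic. Let $\OPT(S,b)$ be the largest value of
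$\sum_{t,k}f_k(u_k(t))$ over $(S,b)$-plans, chosen in hindsight, and define
\[
\Reg^\pi(S,b)=\E\big[\OPT(S,b)-U^\pi\big].
\]
Fu and Modiano compare instead with the best policy that knows the utilities and
$P$. The next lemma, a version of their Theorem~1, shows that their regret is at
most $\Reg^\pi(1,0)$ (proof in Appendix~\ref{app:benchmark}).

\begin{lemma}\label{lem:benchmark}
In a stationary network, $\E[U^{\pi^\star}]\le\OPT(1,0)$ for every policy
$\pi^\star$, even one that knows the utilities and all states in advance.
\end{lemma}

\paragraph{Notation.} We write $\lesssim$ for inequality up to a universal constant.
We set $\theta=D(A+2)$, so that $|I_i^k|\le DA+1\le\theta$ always. The cost of noise
is measured by
\[
\Psi(S)=\min\Big\{\sigma\sqrt{ST}\,\ln T,\ (\sigma^2\ln T)^{2/5}\,T^{3/5}\Big\}.
\]

\section{Balancing Pricing and Delay with Queue-Length Prices}\label{sec:network}
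Our policy charges user $k$ the price $p_k(t)=Q_{s_k}^k(t)/\beta$ per unit of size,
for a parameter $\beta$. Write $g_{k,p}(x)=f_k(x)-px$ for the user's surplus at
price $p$. For any plan, the gap $\sum_{t,k}f_k(u_k(t))-U^\pi$ equals
\begin{align}
&\underbrace{\sum_{t,k}\big(g_{k,p_k(t)}(u_k(t))-g_{k,p_k(t)}(r_k(t))\big)}_{\text{Learning loss}}
\nonumber\\
&\quad+\underbrace{\sum_{t,k}p_k(t)\big(u_k(t)-r_k(t)\big)}_{\text{Pricing loss}}
+\underbrace{\sum_{t,k}\big(f_k(r_k(t))-f_k(\tilde r_k(t))\big)}_{\text{Delay loss}} .
\label{eq:decomp}
\end{align}
A larger $\beta$ makes prices move slowly, which lowers the pricing loss. It also
leaves more jobs in the network, which raises the other two losses.

\subsection{Pricing and label-driven sizing (\PALS)}
Algorithm~\ref{alg:pals} sends nothing for a user whose price exceeds one, the
largest possible marginal utility. Otherwise it calls that user's copy of the
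sizing rule \LDS, which we describe in Section~\ref{sec:learning}. Scheduling is by
backpressure with offset $\theta$. The maximizer in Line~\ref{line:sched} exists
because $\Lambda(\omega)$ is compact and closed under zeroing entries.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Pricing and Label-Driven Sizing} (\PALS)}\label{alg:pals}
\KwData{$T,\sigma,\theta$ and a parameter $\beta\ge\theta$}
\For{$t=1$ \KwTo $T$}{
Observe $\omega(t)$ and set $p_k(t)\gets Q_{s_k}^k(t)/\beta$ for each user $k$\;
Set $r_k(t)\gets0$ if $p_k(t)>1$, and $r_k(t)\gets\LDS_k(p_k(t))$ otherwise\label{line:size}\;
Set $W_e^k(t)\gets Q_i^k(t)-Q_j^k(t)-\theta$ for each link $e=(i,j)$ and user $k$\;
Pick $\mu(t)\in\arg\max_{\mu\in\Lambda(\omega(t))}\langle W(t),\mu\rangle$ with
$\mu_e^k(t)=0$ whenever $W_e^k(t)\le0$\label{line:sched}\;
Pass every label returned by a job of user $k$ to $\LDS_k$\;
}
\end{algorithm}

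\begin{theorem}\label{thm:main}
For every $\beta\ge\theta$, \PALS\ keeps every queue length at most $\beta+1$. For
all $S\ge1$ and $b\ge0$,
\[
\Reg^{\PALS}(S,b)\lesssim K\Big(n\beta\ln T+\frac{n\theta(\theta+b)T}{\beta}+\Psi(S)\Big).
\]
\end{theorem}

Tuning $\beta$ and applying Lemma~\ref{lem:benchmark} answers the question of
\cite{FM21a}.

\begin{corollary}\label{cor:main}
With $\beta=\theta\sqrt{T/\ln T}$, we have
$\Reg^{\PALS}(S,0)\lesssim K\big(n\theta\sqrt{T\ln T}+\Psi(S)\big)$ for all $S$. In a
stationary network, for every policy $\pi^\star$ as in Lemma~\ref{lem:benchmark},
\[
\E[U^{\pi^\star}]-\E[U^{\PALS}]\lesssim K\big(n\theta\sqrt{T\ln T}+\sigma\sqrt T\ln T\big).
\]
\end{corollary}

For a given $b>0$, taking $\beta=\sqrt{\theta(\theta+b)T/\ln T}$ gives regret
$\lesssim K\big(n\sqrt{\theta(\theta+b)T\ln T}+\Psi(S)\big)$. The next theorem
(proof in Appendix~\ref{app:lower}) shows that, for $b=0$, the dependence on
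$K,T,S$ and $\sigma$ is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $K$ be even. The following hold in a network with two nodes, one link and $A\le2$,
even if each label is returned as soon as its job is sent.
\begin{itemize}
\item[(a)] There is a stationary instance on which every policy has
$\Reg^\pi(1,0)\ge K\sqrt T/7$.
\item[(b)] Let $S\ge1$ and $T^{-2}\le\sigma\le\sqrt T$. There is a known deterministic
state sequence, constant if $S=1$, such that every policy has, for some utilities,
\[
\Reg^\pi(S,0)\ge\frac{K}{500}\min\big\{\sigma\sqrt{ST},\ \sigma^{4/5}T^{3/5}\big\}.
\]
The same bound holds against the best policy that knows the utilities.
\end{itemize}
\end{theorem}

To prove Theorem~\ref{thm:main}, we bound the three terms of \eqref{eq:decomp}. The
first lemma (Section~\ref{sec:delay}) controls the delay loss and the missing labels
at once.

\begin{lemma}\label{lem:delay}
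On every sample path of \PALS, for all $k$ and $i\ne d_k$:
\begin{itemize}
\item[(i)] $Q_i^k(t+1)=Q_i^k(t)+I_i^k(r(t),\mu(t))$ for $t\le T$;
\item[(ii)] $Q_i^k(t)\le\beta+1$ for $t\le T+1$;
\item[(iii)] at the start of each period $t\le T+1$, the undelivered jobs of user $k$
have total size at most $H=2n\beta$.
\end{itemize}
\end{lemma}

The second lemma (Section~\ref{sec:pricing}) is a drift argument.

\begin{lemma}\label{lem:pricing}
There is a random variable $M$ with $\E[M]=0$ such that the pricing loss against
every $(S,b)$-plan is at most $\big(nK\theta(\theta+b)T-M\big)/\beta$.
\end{lemma}

The third lemma (Section~\ref{sec:learning}) is our main technical result. It
concerns one user and makes no reference to the network, so we drop the index $k$.

\begin{lemma}\label{lem:learning}
Let the prices $p(t)\ge0$ and the times at which labels return depend arbitrarily on
the past. Suppose that empty jobs return their labels at once, and that at the start
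of each period the jobs with missing labels have total size at most $H$, where $H\ge1$.
Then the sizes chosen as in Line~\ref{line:size} satisfy, for every $S$,
\[
\E\Big[\sup_{u}\sum_{t\le T}\big(g_{p(t)}(u(t))-g_{p(t)}(r(t))\big)\Big]
\lesssim H\ln T+\Psi(S),
\]
where $u$ ranges over sequences in $[0,1]$ with at most $S$ distinct values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The queue bound is Lemma~\ref{lem:delay}(ii). By Lemma~\ref{lem:delay}(iii) and the
Lipschitz property, the delay loss is at most $KH$. The same part of the lemma lets
us apply Lemma~\ref{lem:learning} to each user with $H=2n\beta$. Take the supremum
over plans in \eqref{eq:decomp}, then the expectation, and use
Lemma~\ref{lem:pricing} for the pricing loss.
\end{proof}

\subsection{Bounding the Total Size of Missing Labels (Lemma~\ref{lem:delay})}\label{sec:delay}
\begin{proof}
For (i), we show that every link uses its whole allowance. If a link leaving $i$ has
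a positive rate for user $k$, then $Q_i^k(t)>\theta$. Each of the at most $D$ links
incident to $i$ has at most one unfinished job of this user. Hence the jobs in the
line at $i$ have total size greater than $\theta-D=D(A+1)$. A link takes a new job
only while it has sent less than $A$ in this period, so the jobs it takes have total
size less than $A+1$. The line therefore never runs out.

We prove (ii) by induction on $t$. If some link $(j,i)$ has a positive rate for user
$k$ in period $t$, then $Q_i^k(t)<Q_j^k(t)-\theta\le\beta+1-\theta$, and $Q_i^k$ grows
by at most $\theta$. Otherwise $Q_i^k$ can grow only through a new nonempty job. This
requires $Q_i^k(t)\le\beta$ and adds at most one.

For (iii), every part of an undelivered job is either counted in some $Q_i^k$ or has
reached $d_k$. The latter parts belong to unfinished jobs on links into $d_k$, so
they total at most $D$. The sum is at most $(n-1)(\beta+1)+D\le2n\beta$.
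\end{proof}

\subsection{Bounding the Pricing Loss (Lemma~\ref{lem:pricing})}\label{sec:pricing}
\begin{proof}
Define
$M(t)=\langle W(t),\mu(t)\rangle-\max_{\nu\in\bar\Lambda_t}\langle W(t),\nu\rangle$
and $M=\sum_tM(t)$. Both $W(t)$ and $P_t$ are fixed before $\omega(t)$ is drawn, and
\[
\max_{\nu\in\bar\Lambda_t}\langle W(t),\nu\rangle
=\sum_\omega P_t(\omega)\max_{\mu\in\Lambda(\omega)}\langle W(t),\mu\rangle .
\]
Hence $\E[M(t)]=0$ by Line~\ref{line:sched}.

Fix a plan. Since $Q_{d_k}^k=0$, any sizes $r$ and rates $\mu$ satisfy
\begin{equation}\label{eq:identity}
\langle Q(t),I(r,\mu)\rangle=\beta\sum_kp_k(t)r_k-\langle W(t),\mu\rangle-\theta\|\mu\|_1 .
\end{equation}
There are at most $nD/2$ links, so $\theta\|\nu(t)\|_1\le nK\theta^2/2$. Let
$\Phi(t)=\frac12\|Q(t)\|_2^2$. We use Lemma~\ref{lem:delay}(i), and then apply
\eqref{eq:identity} to both the policy and the plan:
\begin{align}
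\Phi(t+1)-\Phi(t)&\le\tfrac12nK\theta^2+\langle Q(t),I(r(t),\mu(t))\rangle\nonumber\\
&\le nK\theta^2+\langle Q(t),I(u(t),\nu(t))\rangle
-\beta\sum_kp_k(t)\big(u_k(t)-r_k(t)\big)-M(t).\label{eq:drift}
\end{align}

It remains to sum the inner products. Fix $k$ and $i\ne d_k$. Let $y(1)=0$ and
$y(t+1)=\max\{0,\,y(t)+I_i^k(u(t),\nu(t))\}$. By \eqref{eq:plan}, $0\le y(t)\le b$.
Since $Q_i^k\ge0$ and $Q_i^k(1)=0$, summation by parts gives
\begin{align*}
\sum_{t=1}^TQ_i^k(t)\,I_i^k(u(t),\nu(t))&\le\sum_{t=1}^TQ_i^k(t)\big(y(t+1)-y(t)\big)\\
&=\sum_{t=2}^T\big(Q_i^k(t)-Q_i^k(t-1)\big)\big(y(T+1)-y(t)\big)\le\theta bT .
\end{align*}
Summing \eqref{eq:drift} over $t$ and using $\Phi(T+1)\ge0=\Phi(1)$ proves the lemma.
\end{proof}

\section{Concave Bandits with Changing Prices and Missing Labels}\label{sec:learning}
This section describes \LDS\ and proves Lemma~\ref{lem:learning}. We fix one user,
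with utility $f$ and surplus $g_p(x)=f(x)-px$. For $p\in[0,1]$, the function $g_p$
is concave and $1$-Lipschitz.

\subsection{Label-driven sizing on a shared grid (\LDS)}
Let $J=\lceil\log_2T\rceil$, let $G_j$ be the set of multiples of $2^{-j}$ in
$[0,1]$, and let $G=G_J$. For $x\in G$, let $m(x)$ be the number of labels returned
so far by jobs of size $x$, and let $\hat f(x)$ be their mean. The confidence radius
is
\[
\rho(x)=\sqrt{v/m(x)},\qquad v=8\sigma^2\ln T .
\]
If $m(x)=0$ we set $\hat f(x)=0$ and $\rho(x)=\infty$, also when $\sigma=0$. These
statistics do not depend on the prices at which the jobs were sent.

At price $p$, we say that $y$ \emph{beats} $x$ if
$\hat f(x)+\rho(x)-px<\hat f(y)-\rho(y)-py$. In that case we \emph{discard} $x$,
together with every point of $G$ on the far side of $x$ from $y$. The remaining
points are consecutive in $G$. They are recomputed in each period, so nothing is
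discarded permanently.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Label-Driven Sizing} (\LDS)}\label{alg:lds}
\KwData{a price $p\in[0,1]$ and the current statistics $\hat f,\rho$}
$\cC\gets$ the points of $G$ that are not discarded at price $p$\;
\lIf{$|\cC|\le2$}{\Return a point of $\cC$, or $0$ if $\cC$ is empty}\label{line:small}
$j\gets$ the smallest $j\ge1$ with $|\cC\cap G_j|\ge3$\;
\Return a point $x\in\cC\cap G_j$ with the largest radius $\rho(x)$\label{line:probe}\;
\end{algorithm}

Let $z_p$ be the smallest maximizer of $g_p$ on $G$, and let
$\Delta_p(x)=g_p(z_p)-g_p(x)$ be the \emph{gap} of $x$. Each $x\in G\setminus\{0\}$
is an odd multiple of a unique power of two $h(x)\in\{1,\frac12,\dots,2^{-J}\}$,
which we call its \emph{scale}. Distinct points of scale $h$ are at least $2h$
apart.

The analysis has three steps. First, the confidence intervals are valid (proof in
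Appendix~\ref{app:conf}). Let $\mathcal E$ be the event that
$|\hat f(x)-f(x)|\le\rho(x)$ for all $x\in G$ in all periods.

\begin{lemma}\label{lem:conf}
$\Pr\{\mathcal E\}\ge1-4T^{-2}$.
\end{lemma}

Second, the chosen size has a small gap relative to its own radius, and it is close
to the optimum relative to its own scale (Section~\ref{sec:step}).

\begin{lemma}\label{lem:step}
Suppose $\mathcal E$ holds and \LDS\ returns $x$ at price $p$. If it returns in
Line~\ref{line:small}, then $\Delta_p(x)\le1/T$. Otherwise $\Delta_p(x)\le8\rho(x)$,
and $|x-z_p|<5h(x)$ if $x\ne0$.
\end{lemma}

Third, few points can behave in this way (Section~\ref{sec:count}). For $\eps>0$,
call $p\in[0,1]$ an \emph{$\eps$-witness} for $x\in G\setminus\{0\}$ if
\[
\eps<\Delta_p(x)\le2\eps\qquad\text{and}\qquad|x-z_p|<5h(x).
\]
Let $\cX(\eps)$ be the set of points that have an $\eps$-witness. For $u\in G$, let
$\cX(\eps,u)$ be the set of points $x$ that have an $\eps$-witness $p$ with
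$g_p(u)>g_p(x)$. These sets depend on $f$ but not on the run of the algorithm.

\begin{lemma}\label{lem:count}
For all $\eps>0$ and $u\in G$,
\[
\text{(a)}\ \ |\cX(\eps)|\le\frac{31}{\sqrt\eps},\qquad
\text{(b)}\ \sum_{x\in\cX(\eps)}\frac1x\le\frac{60}{\eps},\qquad
\text{(c)}\ \ |\cX(\eps,u)|\le26(J+1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:learning}]
A period with $p(t)>1$ contributes at most zero, since $r(t)=0$ maximizes
$g_{p(t)}$. Any other period contributes at most one. By Lemma~\ref{lem:conf}, the
complement of $\mathcal E$ thus contributes at most $4/T$ in expectation.

Assume $\mathcal E$ and fix a sequence $u$. Rounding each $u(t)$ to the nearest point
of $G$ costs at most one in total and does not increase the number of values, so we
assume $u(t)\in G$. Call period $t$ \emph{losing} if $p(t)\le1$ and
$g_{p(t)}(u(t))>g_{p(t)}(r(t))$. Only losing periods contribute a positive amount,
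and each contributes at most its gap $\Delta_{p(t)}(r(t))\le1$.

Fix $\eps_0\ge1/T$. Periods with gap at most $\eps_0$ contribute at most $\eps_0T$.
Each other losing period has its gap in $(\eps,2\eps]$ for a \emph{level}
$\eps=2^\ell\eps_0<1$ with integer $\ell\ge0$. There are at most $J$ levels. By
Lemma~\ref{lem:step}, such a period uses Line~\ref{line:probe}, and its size lies in
$\{0\}\cup\cX(\eps,u(t))$. By Lemma~\ref{lem:count}(a) and (c), the number of
distinct sizes used at level $\eps$ is at most
\[
\Gamma(\eps)=\min\big\{53SJ,\ 32\eps^{-1/2}\big\}.
\]

Fix one such size $x$, and consider the last period in which it is used at level
$\eps$. In that period $\eps<8\rho(x)$, so $m(x)\le64v/\eps^2$. Every earlier job of
size $x$ has either returned its label or is missing. At most $H/x$ of them are
missing if $x>0$, and none if $x=0$. The number of uses of $x$ at level $\eps$ is
therefore at most
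\[
\frac{64v}{\eps^2}+\frac{H+1}{x}\quad\text{if }x>0,
\qquad\qquad\frac{64v}{\eps^2}+1\quad\text{if }x=0 .
\]
By Lemma~\ref{lem:count}(b), level $\eps$ contributes at most
\[
2\eps\Big(\frac{64v\,\Gamma(\eps)}{\eps^2}+\frac{60(H+1)}{\eps}+1\Big)
\le\frac{128v\,\Gamma(\eps)}{\eps}+122(H+1).
\]
Since $\Gamma$ is nonincreasing, the total over all periods is at most
\[
1+\eps_0T+\frac{256v\,\Gamma(\eps_0)}{\eps_0}+122J(H+1).
\]
The choice $\eps_0=1/T+\sqrt{vSJ/T}$ makes this $\lesssim HJ+\sqrt{vSJT}$. The choice
$\eps_0=1/T+(v/T)^{2/5}$ makes it $\lesssim HJ+v^{2/5}T^{3/5}$. Neither bound
depends on $u$, and the smaller one is $\lesssim H\ln T+\Psi(S)$.
\end{proof}

\subsection{Bounding the Gap of the Chosen Size (Lemma~\ref{lem:step})}\label{sec:step}
\begin{proof}
Under $\mathcal E$, if $y$ beats $x'$ then $g_p(x')<g_p(y)$. By concavity, every point
discarded with $x'$ has surplus at most $g_p(x')$. Hence $z_p\in\cC$. If
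$|\cC|\le2$, then $|x-z_p|\le2^{-J}\le1/T$, which proves the first claim.

Otherwise let $h=2^{-j}$ and $X=\cC\cap G_j$. The points of $X$ are consecutive in
$G_j$, and we claim that $|X|\le5$. For $j=1$ this holds because $|G_1|=3$. For
$j>1$, six consecutive points would include three points of $G_{j-1}$, contradicting
the choice of $j$. Every point of $G_j$ between $x$ and $z_p$, endpoints included,
lies in $X$. Thus $|x-z_p|<5h$. If $x\neq0$, then $h\le h(x)$ because $x\in G_j$.

No point of $X$ is beaten, and $x$ has the largest radius in $X$. Under
$\mathcal E$, all $y,y'\in X$ therefore satisfy
\[
g_p(y)-g_p(y')\le2\rho(y)+2\rho(y')\le4\rho(x).
\]
Since $|X|\ge3$, two of its points lie weakly on the same side of $z_p$. By symmetry
we take this to be the right side. Let $y$ be the smallest point of $G_j$ with
$y\ge z_p$. Then $y$ and $y+h$ both lie in $X$, and $y-z_p<h$. By concavity,
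\[
g_p(z_p)-g_p(y)\le\frac{y-z_p}{h}\big(g_p(y)-g_p(y+h)\big)\le4\rho(x).
\]
Adding $g_p(y)-g_p(x)\le4\rho(x)$ gives $\Delta_p(x)\le8\rho(x)$.
\end{proof}

\subsection{Counting Costly Sizes across All Prices (Lemma~\ref{lem:count})}\label{sec:count}
Call an $\eps$-witness $p$ for $x$ a \emph{right} witness if $x>z_p$, and a
\emph{left} witness if $x<z_p$. All three bounds follow from one fact: distant points
of the same scale have distant witnesses.

\begin{lemma}\label{lem:separate}
Let $x,x'$ have scale $h$, with $x'\ge x+5h$. If $p,p'$ are right $\eps$-witnesses for
$x,x'$ respectively, then $p-p'>\eps/(5h)$. The same holds for left witnesses.
\end{lemma}
\begin{proof}
For right witnesses, $z_p<x\le x'-5h<z_{p'}$. As $g_{p'}$ is concave and $z_{p'}$
maximizes it on $G$, we have $g_{p'}(x)-g_{p'}(z_p)\ge0$. Adding
$g_p(z_p)-g_p(x)>\eps$ gives $(p-p')(x-z_p)>\eps$. The claim follows from
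$0<x-z_p<5h$.

For left witnesses, $z_p<x+5h\le x'<z_{p'}$, so $g_p(x')-g_p(z_{p'})\ge0$. Adding
$g_{p'}(z_{p'})-g_{p'}(x')>\eps$ gives $(p-p')(z_{p'}-x')>\eps$, and
$0<z_{p'}-x'<5h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $N_h$ be the number of points of scale $h$ in $\cX(\eps)$. If $x$ is such a point
with witness $p$, then $\eps<\Delta_p(x)\le|x-z_p|<5h$. So $N_h=0$ unless
$h>\eps/5$.

For $h>\eps/5$, sort the points of scale $h$ that have a right witness, and keep every
third one, starting with the first. The kept points are at least $6h$ apart. By
Lemma~\ref{lem:separate}, their witnesses are more than $\eps/(5h)$ apart in $[0,1]$.
Hence at most $1+5h/\eps\le10h/\eps$ points are kept. The same holds for left
witnesses, so
\begin{equation}\label{eq:perscale}
N_h\le60h/\eps .
\end{equation}

\emph{Part (a).} We also have $N_h\le1/h$. Use \eqref{eq:perscale} for
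$h\le\sqrt{\eps/60}$ and $N_h\le 1/h$ for larger $h$. Each of the two geometric series
is at most $2\sqrt{60/\eps}$, and $4\sqrt{60}<31$.

\emph{Part (b).} The points of scale $h$ are distinct odd multiples of $h$. Moreover,
$\sum_{\ell\le N}\frac1{2\ell-1}\le\sqrt N$, because
$\frac1{2\ell-1}\le\sqrt\ell-\sqrt{\ell-1}$. By \eqref{eq:perscale},
\[
\sum_{x\in\cX(\eps)}\frac1x\le\sum_{h>\eps/5}\frac{\sqrt{N_h}}{h}
\le\sqrt{\frac{60}{\eps}}\sum_{h>\eps/5}h^{-1/2}
\le\frac{\sqrt{300}}{(1-2^{-1/2})\,\eps}\le\frac{60}{\eps}.
\]

\emph{Part (c).} Fix a scale $h$, and consider the points $x>u$ of that scale in
$\cX(\eps,u)$. For each one, choose a witness $p$ with $g_p(u)>g_p(x)$. It is a right
witness, since $u<x\le z_p$ would give $g_p(x)\ge g_p(u)$ by concavity.

Let $x'$ be the largest of these points, with witness $p'$. At most three of the
points lie in $(x'-5h,x']$. Any other point $x$, with witness $p$, satisfies
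$p-p'>\eps/(5h)$ by Lemma~\ref{lem:separate}. On the other hand,
\[
(p-p')(x-u)=\big(g_{p'}(x)-g_{p'}(u)\big)+\big(g_p(u)-g_p(x)\big)
\le\Delta_{p'}(x')+\Delta_p(x)\le4\eps ,
\]
where we used $g_{p'}(x)\le g_{p'}(z_{p'})$, $g_{p'}(u)>g_{p'}(x')$ and
$g_p(u)\le g_p(z_p)$. Thus $x\in(u,u+20h)$, and this interval holds at most ten
points of scale $h$. This gives at most $13$ points to the right of $u$. The mirrored
argument gives at most $13$ to the left, and there are $J+1$ scales.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that queueing delay changes the minimax regret of Learning-NUM against the
fluid benchmark by at most logarithmic factors. In a network of fixed size, the regret
is $\tilde\Theta(\sqrt T)$ if the network is stationary or the labels are exact. With
constant noise and adversarial states, it is $\tilde\Theta(T^{3/5})$. The proof
extends the missing-label argument of \cite{LW24} from the number of missing labels to
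their total size, and from finite-dimensional models to concave functions.

Several questions remain.
\begin{itemize}
\item Our upper and lower bounds differ by logarithmic factors. We also do not know
the optimal dependence on the network size or on the buffer $b$.
\item With exact labels, our $\sqrt T$ lower bound is against the fluid benchmark. We
have not ruled out smaller regret against the best informed policy in that case.
\item Prices split the problem into one-dimensional bandits because each utility
depends on one job size. Is delay also free for a joint concave utility in a
non-stationary network?
\item The shared table is useful because old labels stay valid. What is the cost of
queueing delay when the utilities themselves change, as in \cite{DH24}?
\end{itemize}

\begin{thebibliography}{AFH+13}
\bibitem[AFH+13]{AFHKR13} A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin.
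Stochastic convex optimization with bandit feedback. \emph{SIAM Journal on Optimization}, 23(1), 2013.
\bibitem[BDKP15]{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres.
Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
\bibitem[BKR+01]{BKR01} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory. \emph{Journal of the ACM}, 48(1), 2001.
\bibitem[DH24]{DH24} Y.~Dai and L.~Huang. Adversarial network optimization under bandit feedback:
Maximizing utility in non-stationary multi-hop networks. arXiv:2408.16215, 2024.
\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable
boundaries. \emph{Journal of Approximation Theory}, 10(3), 1974.
\bibitem[FM21a]{FM21a} X.~Fu and E.~Modiano. Learning-NUM: Network utility maximization with unknown
utility functions and queueing delay. In \emph{MobiHoc}, 2021. arXiv:2012.09222.
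\bibitem[FM21b]{FM21b} X.~Fu and E.~Modiano. Elastic job scheduling with unknown utility functions.
\emph{Performance Evaluation}, 152, 2021.
\bibitem[HN11]{HN11} L.~Huang and M.~J. Neely. Utility optimal scheduling in processing networks.
\emph{Performance Evaluation}, 68(11), 2011.
\bibitem[HXLB22]{HXLB22} W.-K. Hsu, J.~Xu, X.~Lin, and M.~R. Bell. Integrated online learning and
adaptive control in queueing systems with uncertain payoffs. \emph{Operations Research}, 70(2), 2022.
\bibitem[JGS13]{JGS13} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed
feedback. In \emph{ICML}, 2013.
\bibitem[KMT98]{KMT98} F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan. Rate control for communication
networks: Shadow prices, proportional fairness and stability. \emph{Journal of the Operational
Research Society}, 49, 1998.
\bibitem[LM18]{LM18} Q.~Liang and E.~Modiano. Network utility maximization in adversarial
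environments. In \emph{INFOCOM}, 2018.
\bibitem[LW24]{LW24} T.~Lykouris and W.~Weng. Learning to defer in congested systems: The AI-human
interplay. arXiv:2402.12237, 2024.
\bibitem[Nee10]{Nee10} M.~J. Neely. Universal scheduling for networks with arbitrary traffic,
channels, and mobility. In \emph{CDC}, 2010.
\bibitem[NML08]{NML08} M.~J. Neely, E.~Modiano, and C.-P. Li. Fairness and optimal stochastic control
for heterogeneous networks. \emph{IEEE/ACM Transactions on Networking}, 16(2), 2008.
\bibitem[Sli14]{Sli14} A.~Slivkins. Contextual bandits with similarity information.
\emph{Journal of Machine Learning Research}, 15, 2014.
\bibitem[Sto05]{Sto05} A.~L. Stolyar. Maximizing queueing network utility subject to stability:
Greedy primal-dual algorithm. \emph{Queueing Systems}, 50, 2005.
\bibitem[TE92]{TE92} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing
systems and scheduling policies for maximum throughput in multihop radio networks.
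\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.
\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[WNK26]{WNK26} M.~Wijewardena, M.~J. Neely, and B.~Krishnamachari. Network utility
maximization under restless Markovian bandit feedback: State-oblivious learning with queue
stability. arXiv:2612.19474, 2026.
\end{thebibliography}

\appendix
\section{Supplementary materials on the benchmark (Section~\ref{sec:model})}
\subsection{The fluid plan dominates informed policies (Lemma~\ref{lem:benchmark})}\label{app:benchmark}
\begin{proof}
Let $\tilde\mu(t)$ be the traffic transmitted by $\pi^\star$ in period $t$, counting
only jobs that are eventually delivered. Then $0\le\tilde\mu(t)\le\mu(t)$. Since
$\Lambda(\omega)$ is closed under zeroing entries, its convex hull contains the box
$[0,\mu]$ for each $\mu\in\Lambda(\omega)$. Hence
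$\tilde\mu(t)\in\mathrm{conv}\,\Lambda(\omega(t))$. As $\omega(t)$ has law $P$, the
vector $\E[\tilde\mu(t)]$ lies in the convex set $\bar\Lambda_t$, which does not depend
on $t$.

Delivered traffic is conserved at every node other than its destination, so
$\sum_tI_i^k(\tilde r(t),\tilde\mu(t))=0$. The constant pair
$u=\frac1T\sum_t\E[\tilde r(t)]$ and $\nu=\frac1T\sum_t\E[\tilde\mu(t)]$ is therefore a
$(1,0)$-plan. By Jensen's inequality,
$\E[U^{\pi^\star}]\le T\sum_kf_k(u_k)\le\OPT(1,0)$.
\end{proof}

\section{Supplementary materials on \PALS\ (Section~\ref{sec:network})}
\subsection{Proof of the lower bounds (Theorem~\ref{thm:lower})}\label{app:lower}
In both parts, all users share the same source and destination, joined by one link.

\begin{proof}[Proof of part (a)]
The construction is like that of \cite[Theorem~2]{LW24}. Let the states be independent
and uniform on $\{0,1\}$, let $\Lambda(\omega)=[0,\omega]^K$, and let
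$f_k(r)=\min\{r,\frac12\}$. The plan $u_k=\nu^k=\frac12$ has value $KT/2$. Every policy
has $U^\pi\le K\min\{T/2,\sum_t\omega(t)\}$. The sum $Z=\sum_t(2\omega(t)-1)$ is
symmetric, so the regret is at least $K\,\E|Z|/4$. By H\"older's inequality,
$\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{T/3}$. Finally, $4\sqrt3<7$.
\end{proof}

\begin{proof}[Proof of part (b)]
We first treat $K=2$. Set
\[
L=\min\big\{S,\lfloor(T/\sigma^2)^{1/5}\rfloor\big\},\qquad h=\frac1{2L},\qquad
\eps=\frac\sigma{16}\sqrt{\frac LT}.
\]
The range of $\sigma$ gives $1\le L\le T$. Since $L^5\le T/\sigma^2$, we have
$\eps\le h^2/4$.

\emph{The utilities.} Let $x_i=ih$ for $0\le i\le2L$. Let $F(0)=0$, and let $F$ have
slope $a_i=1-ih/2$ on $[x_{i-1},x_i]$. For $1\le j\le L$, define the tent
$\psi_j(x)=\max\{0,1-|x-x_{2j-1}|/h\}$. For signs $\tau\in\{-1,+1\}^L$, set
\[
f_1=F+\eps\sum_j\tau_j\psi_j,\qquad f_2=F .
\]
The tents change each slope by $\eps/h\le h/4$. So $f_1$ is concave, nondecreasing and
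$1$-Lipschitz. The noise is Gaussian with variance $\sigma^2$.

\emph{The states.} Split time into $L$ consecutive phases, each of length at least
$T/(2L)$, and number them $j=L,L-1,\dots,1$ in this order. In phase $j$ the rates must
satisfy $\mu^1+\mu^2\le c(t)$, where $c(t)=x_{2j-1}+x_{2j}$. For the analysis, give
this phase the price $p(t)=a_{2j}$. These prices are nondecreasing in $t$.

\emph{The plan.} In phase $j$, the surplus $g_{1,p(t)}$ has slope at least $h/4$ to the
left of $x_{2j-1}$, slope $-\tau_j\eps/h$ on $[x_{2j-1},x_{2j}]$, and negative slope to
the right of $x_{2j}$. It is maximized at $u_1(t)=x_{2j-1}$ if $\tau_j=+1$, and at
$u_1(t)=x_{2j}$ if $\tau_j=-1$. Let $u_2(t)$ be the other of these two points. It
maximizes $g_{2,p(t)}$, which is flat between them. Then $u_1(t)+u_2(t)=c(t)$, so with
$\nu(t)=u(t)$ this is an $(L,0)$-plan. A policy that knows $\tau$ attains its value by
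delivering every job in the period in which it is sent.

\emph{From regret to mistakes.} A delivered job is transmitted no earlier than it is
sent, and prices are nondecreasing. Every policy therefore satisfies
$\sum_tp(t)\big(\tilde r_1(t)+\tilde r_2(t)\big)\le\sum_tp(t)c(t)$. Consequently,
\[
\sum_{t,k}f_k(u_k(t))-U^\pi\ge
\sum_{t,k}\big(g_{k,p(t)}(u_k(t))-g_{k,p(t)}(\tilde r_k(t))\big),
\]
and each term on the right is nonnegative. Call a period $t$ of phase $j$ a
\emph{mistake} if $\tau_j=+1$ and $r_1(t)\ge x_{2j}-h/2$, or if $\tau_j=-1$ and
$r_1(t)<x_{2j}-h/2$. In a mistake, the size $r_1(t)$ loses at least $\eps/2$ in
surplus. The size $0$ loses at least $h^2/4\ge\eps$. So each mistake costs at least
$\eps/2$, whether or not the job is delivered.

\emph{Counting mistakes.} We use Assouad's method \cite{Tsy09}. Let $\mathbb P_\tau$ be
the law of the transcript with immediate labels. A policy that receives these can
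simulate any policy that receives delayed labels. Let $\tau^j$ be $\tau$ with its $j$th
sign flipped. By the chain rule and $\sum_j\psi_j^2\le1$,
\[
\sum_j\mathrm{KL}(\mathbb P_\tau\,\|\,\mathbb P_{\tau^j})
=\sum_{j,t}\frac{\E_\tau\big[(2\eps\psi_j(r_1(t)))^2\big]}{2\sigma^2}
\le\frac{2\eps^2T}{\sigma^2}.
\]
Let $\delta_j$ be the total variation distance between $\mathbb P_\tau$ and
$\mathbb P_{\tau^j}$, averaged over uniform $\tau$. By Pinsker's and Jensen's
inequalities, $\frac1L\sum_j\delta_j\le\sqrt{\eps^2T/(\sigma^2L)}=\frac1{16}$.

For a period of phase $j$, the mistake events under $\tau$ and $\tau^j$ are
complementary. So, averaged over $\tau$, that period is a mistake with probability at
least $(1-\delta_j)/2$. The expected number of mistakes is at least
$\frac T{2L}\sum_j\frac{1-\delta_j}2\ge T/5$. The average regret is thus at least
\[
\frac{\eps T}{10}=\frac{\sigma\sqrt{LT}}{160}
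\ge\frac1{160\sqrt2}\min\big\{\sigma\sqrt{ST},\ \sigma^{4/5}T^{3/5}\big\}.
\]

For general even $K$, form $K/2$ pairs of users, each with its own capacity constraint
and independent uniform signs. The divergence calculation applies to each pair in the
joint transcript, and the regrets add. Since $320\sqrt2<500$, some choice of signs
gives the stated bound.
\end{proof}

\section{Supplementary materials on \LDS\ (Section~\ref{sec:learning})}
\subsection{Validity of the confidence intervals (Lemma~\ref{lem:conf})}\label{app:conf}
\begin{proof}
If $\sigma=0$, the labels are exact and $\mathcal E$ always holds. Let $\sigma>0$, and
fix $x\in G$ and $1\le m\le T$. Reveal the labels in the order in which they return.
Whether the next label is among the first $m$ labels of size $x$ is determined before
its noise is drawn. Let $Y$ be the running sum of the noises of these labels, and let
$\ell\le m$ be their running count. For each $\lambda$, the process
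$\exp(\lambda Y-\lambda^2\sigma^2\ell/2)$ is a supermartingale.

Apply Markov's inequality to its final value with $\lambda=\pm\sqrt{v/m}/\sigma^2$. The
probability that $m$ such labels return and $|Y|>\sqrt{vm}$ is at most
$2e^{-v/(2\sigma^2)}=2T^{-4}$. A union bound over the at most $2T$ points of $G$ and the
$T$ values of $m$ completes the proof.
\end{proof}

\end{document}
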